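# Covering Vector Fields and Smooth Densities for Maxima of Nonlinear Stochastic Heat Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear stochastic heat equation with multiplicative space-time white noise and prove that the maximum of its solution over an arbitrary compact set has an infinitely differentiable density, away from the zeros of the diffusion coefficient and the prescribed boundary values. To our knowledge, smoothness was previously available for the linear equation, and only existence of the density for the general nonlinear one. The result extends to systems, to joint laws of several maxima, and to multidimensional diffusions with no commutativity condition. The proof uses the freedom in the choice of a covering vector field. We construct an adapted field that works at finer scales wherever the solution approaches a given level, and we control its cost by showing that near-maxima are few.

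## 1. Introduction

Integration by parts on Wiener space is the usual route to regularity of probability densities. For the nonlinear stochastic heat equation, it gives smooth densities for the values of the solution at finitely many points [1, 4]. The maximum of the solution is harder. Its Malliavin derivative is that of the solution at the random maximiser, and this cannot in general be differentiated again.

One derivative suffices for absolute continuity, by the criterion of Nualart and Vives [16]. Karali, Stavrianidi, Tzirakis and Zoubouloglou [13] used it to prove that suprema of nonlinear equations have densities. For smoothness, Florit and Nualart [9] introduced a local criterion, which is verified by finding a perturbation of the noise that moves all candidate maximisers at the same speed. Arguments of this type treat the Brownian sheet [9], fractional Brownian motion [14], diffusions with commuting or similarly structured coefficients [11, 12], and the linear stochastic heat equation [6]. The last work was motivated by hitting probabilities for nonlinear systems, for which [5] still uses the supremum of the linear solution. With a general multiplicative noise, the required perturbation does not belong to the Cameron–Martin space.

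In this paper we prove smoothness in the nonlinear case. Our starting point is the work of Mirafzali, Gupta, Wyrod, Proske, Venturi and Marinescu [15], who express the score of a diffusion through the divergence of a covering vector field. They observe that such a field is far from unique, and that its divergence is an Itô integral when it is adapted. We use this freedom to replace their canonical field by an adapted one whose covering error shrinks as the solution nears the level of interest. We also borrow Bismut's derivation of integration by parts from Girsanov's theorem [3], and the idea of proving regularity through approximations that depend on the frequency being tested [8, 10].

Section 2 states the results, Section 3 gives the construction, Section 4 contains examples, and Section 5 concludes. The proofs of the theorems occupy Appendices A–C.

## 2. Methodology

Consider the $\mathbb R^m$-valued Itô equation
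$$\mathcal LX=b(X)+\sigma(X)\dot W\quad\text{on }D,\qquad X|_{t=0}=X_0. \tag{1}$$
Here $\dot W$ is an $\mathbb R^d$-valued white noise on $D$ and $X_0$ is deterministic. The coefficients $b$ and $\sigma$ are smooth, with bounded derivatives of every positive order. We treat two cases together, indexed by $q$.

- **Heat equation ($q=2$).** Here $D=[0,T]\times[0,1]$ and $\mathcal L=\partial_t-\partial_x^2$, with homogeneous Neumann or Dirichlet conditions. The datum $X_0$ is $\frac12$-Hölder, and vanishes at $0$ and $1$ in the Dirichlet case.
- **Diffusion ($q=1$).** Here $D=[0,T]$ and $\mathcal L=\partial_t$. The variable $x$ is absent from all formulas.

For $z=(t,x)$ we use the distance $|z-z'|=|t-t'|^{1/q}\vee|x-x'|$. A ball of small radius $h$ has volume of order $h^{2q-1}$. We denote by $\partial D$ the set where $X$ is prescribed, namely $\{t=0\}$ together with the lateral boundary in the Dirichlet case.

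Given nonempty compact sets $K_1,\dots,K_N\subset D$ and Lipschitz functions $g_i:\mathbb R^m\to\mathbb R$, set
$$M_i=\max_{z\in K_i}g_i(X(z)),\qquad F(a)=\mathbb P(M\le a),\quad a\in\mathbb R^N,$$
where the inequality is componentwise.

**Definition 1 (Regular level).** A point $a^0\in\mathbb R^N$ is *regular* if there are $r,c>0$ and bounded Lipschitz maps $\phi_1,\dots,\phi_N:D\times\mathbb R^m\to\mathbb R^m$ such that:

1. $cI\le\sigma\sigma^\top\le c^{-1}I$ on $U=\bigcup_i\{\xi:|g_i(\xi)-a_i^0|\le r\}$.
2. $\phi_j(z,X(z))=0$ for $z\in\partial D$.
3. Whenever $z\in K_i$, $|g_i(\xi)-a_i^0|\le r$ and $0\le s\le r$,
$$g_i\big(\xi+s\phi_j(z,\xi)\big)=g_i(\xi)+s\delta_{ij}. \tag{2}$$

These conditions are deterministic. Section 4 verifies them in the standard cases.

### 2.1. Additive noise

This subsection serves as motivation only. A covering vector field for $M$ is a family of processes $u_j$ with $\langle DM_i,u_j\rangle=\delta_{ij}$, where $DM_i$ is the Malliavin derivative. The canonical choice in [15] is built from $DM$, so it inherits the irregularity of the maximiser.

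Suppose that $\sigma$ is constant and invertible, the $g_i$ are linear, and $\phi_j=\phi_j(z)$ is smooth and satisfies the boundary conditions. Perturbing the noise in the direction
$$u_j=\sigma^{-1}\big(\mathcal L\phi_j-b'(X)\phi_j\big)$$
moves $X$ with velocity $\phi_j$. Thus $u_j$ is an adapted covering field that makes no reference to the maximiser.

If $\sigma$ depends on the state, the same calculation produces the extra term $\sigma'(X)\phi_j\dot W$, which is not square integrable. We shall cancel only a smoothed version of its effect.

### 2.2. State-dependent diffusion

**Theorem 1 (Smoothness).** *The function $F$ is $C^\infty$ near every regular level. In particular, $M$ has a $C^\infty$ density on the open set of regular levels.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Bismut-type formula).** *Let $a$ be regular, and let $u_j^\rho$ be the adapted field of Algorithm 1 with $k=3$. Then*
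$$\partial_jF(a)=-\lim_{\rho\downarrow0}\mathbb E\big[\mathbf 1_{\{M\le a\}}\,\delta(u_j^\rho)\big],\qquad \delta(u)=\int_Du\cdot dW .$$

*Proof.* See Appendix C. ∎

## 3. Algorithm

After rescaling, we may assume that each $g_i$ is 1-Lipschitz. Let $\|\cdot\|_\alpha$ be the sum of the supremum norm and the $\alpha$-Hölder seminorm, and let $D_t$ be the part of $D$ up to time $t$. Let $G*$ denote space-time convolution with the Green function of $\mathcal L$, and put
$$\mathcal I[V]=G*\big(b(V)+\sigma(V)\dot W\big).$$
Equation (1) means $X=G_tX_0+\mathcal I[X]$.

A function vanishing on $\partial D$ is extended by zero to $t<0$, and to $x\in\mathbb R$ by even (Neumann) or odd (Dirichlet) reflections. Indicator functions are always reflected evenly. We set $X=X_0$ for $t<0$.

Fix a smooth probability density $\kappa$, even in $x$ and compactly supported in $(0,1)\times(-1,1)$. Put
$$h_n=2^{-n},\qquad \kappa_n(t,x)=h_n^{1-2q}\kappa(t/h_n^q,x/h_n).$$
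Convolution with $\kappa_n$ uses only past values.

**Algorithm 1. Construction of the covering field**

**Require:** a regular level $a^0$, a point $a\in O=\{|a-a^0|_\infty<r/2\}$, an index $j$, an integer $k\ge2$, and a small $\rho>0$.

1. **Parameters.** Set
$$\eta=\frac1{100k^2},\quad \alpha=\frac{1-\eta}2,\quad \beta=\frac12-\eta,\quad R=\rho^{-1/(2k)},\quad \Sigma=\{0,\rho,\dots,k\rho\}.$$
Let $n_0,n_1$ be the least integers with $h_{n_0}\le\rho^\eta$ and $h_{n_1}\le\rho^{8k}$.

2. **Points close to the level.** For $n_0\le n\le n_1$, let $A_n$ be the set of $z\in(-\infty,T]\times[0,1]$ such that, for some $i$,
$$\operatorname{dist}(z,K_i)\le h_n,\qquad |g_i(X(z))-a_i|\le2h_n^\beta .$$
Put $\omega_n=\kappa_n*\mathbf 1_{A_n}$, $\pi_n=\omega_{n_0}\cdots\omega_n$ and $\pi_{n_1+1}=0$.

3. **Smoothing operator and cost.** Define
$$\mathcal SY=\sum_{n=n_0}^{n_1}(\pi_n-\pi_{n+1})\,\kappa_n*Y,\qquad w=h_{n_0}^{-q}+\sum_{n=n_0+1}^{n_1}h_n^{\alpha-q}\mathbf 1_{\{\omega_n>0\}}.$$

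4. **Perturbed solutions.** Let $\chi(z)=\phi_j(z,X(z))$. For $s\in\Sigma$, solve
$$Z^s=\mathcal I\big[X+s\mathcal S\chi+(I-\mathcal S)Z^s\big]-\mathcal I[X], \tag{3}$$
and put
$$Y^s=s\chi-Z^s,\qquad X^s=X+Z^s+\mathcal SY^s,\qquad f^s=\mathcal L\mathcal SY^s .$$

5. **Stopping.** Let $\varsigma$ be the right inverse of $\sigma$ on $U$ fixed in Appendix A. Let $\tau$ be the first time $t$ at which $\|w\|_{L^2(D_t)}=R$ or $\max_{s\in\Sigma}\|\varsigma(X^s)f^s\|_{L^2(D_t)}=1$. Set $\tau=T$ if there is no such time.

**Output:** the shifts and their linear part,
$$\theta^s=\mathbf 1_{D_\tau}\varsigma(X^s)f^s,\qquad u_j^\rho=\mathbf 1_{D_\tau}\varsigma(X)\mathcal L\mathcal S(\chi-Z_1),$$
where $Z_1$ is the first variation of (3) at $s=0$.

The operator $\mathcal S$ does not depend on $s$, so no cutoff is ever differentiated with respect to the noise. Moreover,
$$X^s=X+s\chi-(I-\mathcal S)Y^s. \tag{4}$$
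The last term is the covering error. It is small where $X$ is close to the level.

## 4. Examples

**Corollary 3.** *The following hold for both $q=1$ and $q=2$.*

1. *Let $m=1$ and let $K\subset D$ be nonempty and compact. Then $\max_KX$ has a $C^\infty$ density on $\{\sigma\ne0\}\setminus X(K\cap\partial D)$. If $\sigma$ never vanishes, this set is $\mathbb R$ when $K\cap\partial D=\emptyset$, and it contains $(\max X_0,\infty)$ when $K=D$.*
2. *Let $cI\le\sigma\sigma^\top\le c^{-1}I$ everywhere, and let the $K_i$ avoid $\partial D$. Let $v_1,\dots,v_N\in\mathbb R^m$ be such that $(v_i)_{i:\,z\in K_i}$ is linearly independent for each $z$. Then $(\max_{K_i}v_i\cdot X)_{i\le N}$ has a $C^\infty$ density on $\mathbb R^N$.*
3. *Under the same ellipticity, if $K$ avoids $\partial D$ and $y\in\mathbb R^m$, then $\max_K|X-y|$ and $\min_K|X-y|$ have $C^\infty$ densities on $(0,\infty)$.*

*Proof.* In (1), the compact sets $K\times[a^0-r,a^0+r]$ and $\{(z,X(z)):z\in\partial D\}$ are disjoint for small $r$. Take $\phi$ equal to $1$ on the first and $0$ on the second.

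In (2), each $z$ has a neighbourhood meeting only those $K_i$ that contain $z$. On it, choose a constant vector $\phi_j$ with $v_i\cdot\phi_j=\delta_{ij}$ for those $i$. Glue these by a partition of unity, and multiply by a cutoff equal to $1$ on $\bigcup K_i$ and $0$ on $\partial D$.

In (3), take $g=\pm|\xi-y|$ and $\phi=\pm(\xi-y)/|\xi-y|$, cut off near $\xi=y$ and near $\partial D$. ∎

Part (2) includes the joint law of all coordinate maxima, and of maxima over disjoint sets. Some condition like (2) is necessary. For Brownian motion, the joint density of the maximum and the endpoint jumps across the diagonal, where (2) cannot hold.

## 5. Summary

We have shown that maxima of nonlinear stochastic heat equations and diffusions have smooth laws, assuming ellipticity only near the level considered. Covering is needed only near the maximum. Each near-maximal cell has essentially bounded cost at its own scale, and the number of such cells is smaller than any power of the inverse scale.

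We have not tracked how the density scales when $K$ shrinks. Nonlinear analogues of the small-rectangle bounds of [6] therefore remain to be proved.

## Appendix A. Stochastic estimates

The notation $O(\ell^\infty)$ means $O(\ell^L)$ for every $L$, and $\|\cdot\|_{L^p}$ is the norm of $L^p(\Omega)$.

Equation (1) has a pathwise unique solution, and $\|X\|_\alpha$ has all moments for $\alpha<\frac12$ [2, 17]. We use the standard bound
$$\|G_t(x,\cdot)\|_{L^2(dy)}^2\le Ct^{1/q-1}.$$
For $\gamma<\frac12$, the squared $L^2(dy)$ norm of $G_{t_1-t'}(x_1,\cdot)-G_{t_2-t'}(x_2,\cdot)$ is at most
$$C|z_1-z_2|^{2\gamma}\sum_{l:\,t_l>t'}(t_l-t')^{-1+(1-2\gamma)/q}.$$
The Burkholder and Hölder inequalities and Kolmogorov's criterion then give, for $\alpha<\frac12$, all large $p$ and predictable $f_1,f_2$,
$$\mathbb E\|G*(f_1+f_2\dot W)\|_{\alpha;D_t}^p\le C\int_0^t\sup_x\mathbb E\big(|f_1|^p+|f_2|^p\big)(t',x)\,dt'. \tag{5}$$

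Choose a smooth compactly supported function $\Theta$ on $m\times d$ matrices that equals $A^\top(AA^\top)^{-1}$ when $cI\le AA^\top\le c^{-1}I$. Put $\varsigma=\Theta\circ\sigma$. Then $\varsigma$ and all its derivatives are bounded, and $\sigma\varsigma=I$ on $U$.

**Lemma 4 (Change of measure).** *Let $f$ be predictable with bounded paths, and let $V$ be a continuous adapted solution of $V=G_tX_0+\mathcal I[V]+G*f$. Let $\tau$ be a stopping time such that $\theta=\mathbf 1_{D_\tau}\varsigma(V)f$ satisfies $\|\theta\|_{L^2(D)}\le C_0$. Put*
$$\mathcal E=\exp\big(-\delta(\theta)-\tfrac12\|\theta\|_{L^2(D)}^2\big).$$
*Then $\mathbb E\mathcal E^p\le C(p,C_0)$ for every real $p$, and there is a continuous field $\widehat V$ with the following properties.*

1. *Under $\mathcal E\,d\mathbb P$ it has the law of $X$.*
2. *$\mathbb P(\widehat V\in B)\le C(\gamma,C_0)\,\mathbb P(X\in B)^{1-\gamma}$ for $0<\gamma<1$ and every Borel set $B$ of paths.*
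3. *$\widehat V=V$ on $D_\tau$, almost surely on the event that $V\in U$ a.e. on $\{f\ne0\}$.*

*Proof.* The moment bounds follow from the bound on $\theta$. By Girsanov's theorem [7], $\dot W+\theta$ is a white noise under $\mathcal E\,d\mathbb P$. Let $\widehat V$ solve (1) with this noise. This gives (1), and Hölder's inequality gives (2).

The field $V$ solves the same equation up to the stopping time
$$\tau\wedge\inf\Big\{t:\int_{D_t}|\sigma(V)\varsigma(V)f-f|\,dz>0\Big\}.$$
On the event in (3) this time equals $\tau$, and pathwise uniqueness applies. ∎

## Appendix B. The size of the near-maximal set

For small $\ell$, partition $D$ into a grid of equal *$\ell$-cells*, with time side in $[\ell^{2q}/2,\ell^{2q}]$ and space side in $[\ell^2/2,\ell^2]$. There are at most $C\ell^{-6}$ cells, each of volume at most $\ell^{4q-2}$.

**Lemma 5.** *Let $a^0$ be regular. Fix $i$ and $\eta>0$. For compact $K\subset K_i$ and $|a_i-a_i^0|\le r/2$, let $\mathcal N$ be the number of $\ell$-cells meeting $\{z\in K:g_i(X(z))\ge a_i-\ell\}$. Then, uniformly in $K$ and $a_i$,*
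$$\mathbb P\Big(\max_Kg_i(X)\le a_i+\ell,\ \ \mathcal N>\ell^{-\eta}\Big)=O(\ell^\infty). \tag{6}$$

*Proof.* We raise $k$ near-maximal cells above all the others at bounded cost. The raised path determines those cells up to boundedly many choices, which bounds the $k$-th moment of $\mathcal N$.

*Step 1: reductions.* Write $g=g_i$ and $\chi_i=\phi_i(\cdot,X)$, and put
$$\Omega_0=\Big\{\max_Kg(X)\le a_i+\ell,\ \ \|X\|_{1/4}\le\ell^{-1/4}\Big\}.$$
The second condition fails with probability $O(\ell^\infty)$. Let $Q^*$ be the union of a cell $Q$ and its neighbours. On $\Omega_0$, both $X$ and $\chi_i$ oscillate by at most $C\ell^{1/4}$ on $Q^*$.

On $\Omega_0$, suppose that $z\in K\cap Q$ satisfies $g(X(z))\ge a_i-\ell$. Since $g$ is 1-Lipschitz, (2) gives $|\chi_i(z)|\ge1$. As $\chi_i=0$ on $\partial D$, for small $\ell$ we obtain
$$\overline{Q^*}\cap\partial D=\emptyset,\qquad |g(X)-a_i|\le r/4\ \text{ on }Q^*. \tag{7}$$

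Fix a finite $\frac12$-net of the range of $\phi_i$. For $v$ in the net, let $\mathcal N_v$ count the cells containing such a point $z$ with $|\chi_i(z)-v|\le\frac12$. Then $\mathcal N\le\sum_v\mathcal N_v$.

Fix $v$, an integer $k\ge1$, and a tuple $\mathbf Q=(Q_1,\dots,Q_k)$ of cells satisfying the first condition in (7). Repetitions are allowed. Let $E_{\mathbf Q}$ be the part of $\Omega_0$ on which every $Q_l$ is counted by $\mathcal N_v$.

*Step 2: a bump of bounded cost.* Choose smooth cutoffs $0\le\psi_l\le1$ at the scale of the cells, equal to $1$ on $Q_l$, zero outside $Q_l^*$, and independent of $x$ near $x=0$ and near $x=1$. Set
$$\Psi=10\ell v\Big(1-\prod_l(1-\psi_l)\Big).$$
This deterministic function satisfies the homogeneous initial and boundary conditions, so $\Psi=G*\mathcal L\Psi$. We have $|\mathcal L\Psi|\le C_k\ell^{1-2q}$, and its support has volume at most $9k\ell^{4q-2}$. Hence
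$$\|\mathcal L\Psi\|_{L^2(D)}\le C_k .$$

Let $V$ solve (1) with the additional forcing $\mathcal L\Psi$. Then $V=X+\Psi+Z$, where $Z=\mathcal I[X+\Psi+Z]-\mathcal I[X]$. The time projection $J$ of the support of $\Psi$ has length at most $3k\ell^{2q}$. By Burkholder's inequality, $y(t)=\sup_x\|Z(t,x)\|_{L^p}^2$ satisfies
$$y(t)\le C\int_0^t(t-t')^{1/q-1}\big(\ell^2\mathbf 1_J(t')+y(t')\big)\,dt'.$$
The term containing $J$ is at most $C\ell^2|J|^{1/q}\le C\ell^4$. The singular Gronwall lemma gives $y\le C\ell^4$.

By (5), the moments of $\|Z\|_{1/4}$ are bounded uniformly. Using an $\ell^8$-net of $D$ with at most $C\ell^{-24}$ points, we find $\mathbb E\sup|Z|^p\le C\ell^{2p-24}$ for all large $p$. Therefore
$$\mathbb P(\sup|Z|>\ell)=O(\ell^\infty),$$
uniformly in $\mathbf Q$.

*Step 3: counting.* Let $B_{\mathbf Q}$ be the set of paths $H$ for which $\{z\in K:g(H(z))>a_i+2\ell\}$ meets every $Q_l$ and is contained in $\bigcup_lQ_l^*$.

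Suppose that $E_{\mathbf Q}$ occurs and $\sup|Z|\le\ell$. At a point $z_l\in Q_l$ witnessing $E_{\mathbf Q}$, (2) gives
$$g(V(z_l))\ge g\big(X(z_l)+10\ell\chi_i(z_l)\big)-5\ell-\ell\ge a_i+3\ell .$$
On $K\setminus\bigcup Q_l^*$ we have $g(V)\le a_i+2\ell$. Thus $V\in B_{\mathbf Q}$. By (7), $V\in U$ on the support of $\Psi$. Lemma 4 with $\tau=T$ yields
$$\mathbb P(E_{\mathbf Q})\le C_k\,\mathbb P(X\in B_{\mathbf Q})^{1-1/(6k)}+O(\ell^\infty).$$

If a path belongs to some $B_{\mathbf Q}$, its exceedance set meets at most $9k$ cells. It therefore belongs to at most $(9k)^k$ of these sets, and $\sum_{\mathbf Q}\mathbb P(X\in B_{\mathbf Q})\le(9k)^k$. There are at most $C_k\ell^{-6k}$ tuples, so Hölder's inequality gives
$$\mathbb E[\mathcal N_v^k\mathbf 1_{\Omega_0}]=\sum_{\mathbf Q}\mathbb P(E_{\mathbf Q})\le C_k\ell^{-1}.$$
By Markov's inequality, the probability in (6) is at most $C_k\ell^{k\eta-1}+O(\ell^\infty)$. Since $k$ is arbitrary, the lemma follows. ∎

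## Appendix C. Proofs of Theorems 1 and 2

We use the notation of Algorithm 1. Constants may depend on $k$, but not on $\rho$ or $a\in O$.

### C.1. The smoothing operator

**Lemma 6.** *Let $Y$ be continuous and zero on $\partial D$. Then $\mathcal SY$ is smooth, satisfies the homogeneous initial and boundary conditions, and is adapted if $Y$ is. Moreover,*
$$\sup_{D_t}|\mathcal SY|\le\sup_{D_t}|Y|,\qquad \|\mathcal SY\|_\alpha\le C(h_{n_0}^{-\alpha}+n_1)\|Y\|_\alpha,\qquad |\mathcal L\mathcal SY|\le Cw\|Y\|_\alpha\ \text{ a.e.}, \tag{8}$$
*and $\mathcal L\mathcal SY=0$ a.e. on $\{\omega_{n_0}=0\}$.*

*Proof.* The first assertions follow from the support and parity of $\kappa$. The weights $\pi_n-\pi_{n+1}$ are nonnegative with sum at most $1$, which gives the first inequality.

Summation by parts gives $\mathcal SY=\sum_n\pi_nP_nY$, where $P_{n_0}Y=\kappa_{n_0}*Y$ and $P_nY=(\kappa_n-\kappa_{n-1})*Y$ for $n>n_0$. Assign weight $q$ to $\partial_t$ and weight $1$ to $\partial_x$, and let $\partial$ have weight $l\in[0,q]$.

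We have $|\partial\omega_n|\le Ch_n^{-l}$. The product rule and geometric summation then give $|\partial\pi_n|\le Ch_n^{-l}$. For $n>n_0$ the kernel of $P_n$ has mean zero, so
$$|\partial(\pi_nP_nY)|\le Ch_n^{\alpha-l}\|Y\|_\alpha .$$
For $n=n_0$ the same bound holds without the factor $h_n^\alpha$.

Treating distances below and above $h_n$ separately, each term with $n>n_0$ has Hölder norm at most $C\|Y\|_\alpha$. The first term has norm at most $Ch_{n_0}^{-\alpha}\|Y\|_\alpha$. This proves the second inequality. The remaining claims follow because the derivatives of the smooth function $\pi_nP_nY$ vanish a.e. on its zero set. ∎

### C.2. Variation processes

By the first inequality in (8), the coefficients of (3) are Lipschitz in the running supremum norm, with a deterministic constant independent of $\rho$. Picard iteration and (5) give a unique solution, and for every $p$,
$$\mathbb E\big(\|Z^s\|_\alpha^p+\|Y^s\|_\alpha^p\big)\le C_ps^p. \tag{9}$$
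Since $\mathcal SY^s=G*f^s$, we have $X^s=G_tX_0+\mathcal I[X^s]+G*f^s$. Lemma 4 therefore applies with $C_0=1$. It provides densities $\mathcal E_s$ and fields $\widehat X^s$. If $\widehat M^s$ is the vector of maxima of $\widehat X^s$, then
$$F(a+se_j)=\mathbb E\big[\mathcal E_s\mathbf 1_{\{\widehat M^s\le a+se_j\}}\big]. \tag{10}$$

**Lemma 7.** *There is a random polynomial $P$ of degree less than $k$ such that $\|\mathcal E_s-P(s)\|_{L^2}\le C\rho^{k-1}$ for $s\in\Sigma$. Also,*
$$\|\mathcal E_\rho-1+\rho\,\delta(u_j^\rho)\|_{L^2}\le CR^4\rho^2 .$$

*Proof.* Define $Z_1,\dots,Z_{k-1}$ by matching powers of $s$ in (3). With $V_1=\mathcal S\chi+(I-\mathcal S)Z_1$ and $V_l=(I-\mathcal S)Z_l$ for $l\ge2$, this is the triangular linear system
$$Z_l=G*\Big(b'(X)V_l+p_l^b+\big(\sigma'(X)V_l+p_l^\sigma\big)\dot W\Big).$$
Here $p_l^b$ and $p_l^\sigma$ are polynomials in $V_1,\dots,V_{l-1}$. Their coefficients are bounded, being derivatives of $b$ and $\sigma$ at $X$. By (5), Gronwall's lemma and induction, all moments of $\|Z_l\|_\alpha$ and $\sup|V_l|$ are bounded independently of $\rho$.

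By Taylor's theorem, $\sum_{l<k}s^lZ_l$ solves (3) up to errors in the integrands of size $O(s^k)$ in every $L^p(\Omega;L^\infty(D))$. Applying (5) and Gronwall's lemma again,
$$Z^s=\sum_{l=1}^{k-1}s^lZ_l+O(s^k)\quad\text{in every }L^p(\Omega;C^\alpha).$$

By (8) and Taylor's theorem for $\varsigma$, the field $\vartheta^s=\varsigma(X^s)w^{-1}\mathcal L\mathcal SY^s$ has an expansion of the same form in every $L^p(\Omega;L^\infty(D))$. Its coefficients are predictable, and their norms are bounded independently of $\rho$. Now $\theta^s=\mathbf 1_{D_\tau}w\,\vartheta^s$ and $\|w\|_{L^2(D_\tau)}\le R$. Burkholder's inequality gives, in every $L^p$,
$$\log\mathcal E_s=\sum_{l=1}^{k-1}s^lH_l+O(R^2\rho^k),\qquad \|H_l\|_{L^p}\le CR^2,\qquad H_1=-\delta(u_j^\rho).$$

Substitute this into the bound $|e^y-\sum_{l<k}y^l/l!|\le|y|^k(1+e^y)$ and use the moment bounds for $\mathcal E_s$. The remainders and all monomials of degree at least $k$ are $O(R^{2k}\rho^k)=O(\rho^{k-1})$. Expanding only to first order gives the second claim. ∎

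### C.3. The covering property

**Lemma 8.** *There is an event $\Omega_\rho$ of probability $1-O(\rho^\infty)$ with the following property. On $\Omega_\rho\cap\{\min_i|M_i-a_i|>\rho^{2k}\}$, for every $s\in\Sigma$,*
$$\widehat M^s\le a+se_j\iff M\le a .$$

*Proof.* Put $\Lambda=h_{n_0}^{\beta-\alpha}$, $\ell_n=20h_n^\beta$ and $\varepsilon=h_{n_1}^\beta$. Then $\varepsilon\le\rho^{2k}$, and $\Lambda h_n^\alpha\le h_n^\beta$ for $n\ge n_0$. Let $\Omega_\rho$ be the event on which:

- **(a)** $\|X\|_\alpha\le\Lambda$ and $\|\widehat X^s\|_\alpha\le\Lambda$ for all $s\in\Sigma$.
- **(b)** $\|Y^s\|_\alpha+\|Z^s\|_\alpha\le\rho^{1/2}$ for all $s\in\Sigma$.
- **(c)** The event in (6) fails with $\ell=\ell_n$ and $K=K_i\cap D_{t\wedge T}$, for all $i$, all $n_0\le n\le n_1$ and all $t\in h_n^q\mathbb N$.

Since $\Lambda\ge\rho^{-\eta^2/2}$, Lemma 4(2) and (9) show that (a) and (b) fail with probability $O(\rho^\infty)$. Condition (c) involves polynomially many events in $1/\rho$, and $\ell_n\le20\rho^{\eta\beta}$. By Lemma 5, it also fails with probability $O(\rho^\infty)$.

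We work on $\Omega_\rho$, with $\rho$ small. By (a), (b) and (8), $\|X^s\|_\alpha\le2\Lambda$.

*Step 1: the error is smaller than the distance to the level.* For $z\in K_i$, put $\lambda=g_i(X(z))-a_i$. We claim that
$$\big|g_i(X^s(z))-a_i-s\delta_{ij}-\lambda\big|\le\tfrac12\max(|\lambda|,\varepsilon). \tag{11}$$
The left side is always at most $\rho^{1/2}+k\rho$, which suffices when $|\lambda|>h_{n_0}^\beta$.

Otherwise, let $n\le n_1$ be the largest index with $|\lambda|\le h_n^\beta$. Then $h_n^\beta\le2\max(|\lambda|,\varepsilon)$. For $n_0\le l\le n$, condition (a) shows that $A_l$ contains every point of $(-\infty,T]\times[0,1]$ within distance $h_l$ of $z$. Hence $\pi_l(z)=1$ for these $l$, and $\mathcal SY^s(z)$ is a convex combination of the values $\kappa_l*Y^s(z)$ with $l\ge n$. Consequently,
$$|(I-\mathcal S)Y^s(z)|\le C\rho^{1/2}h_n^\alpha\le2C\rho^{1/2}\max(|\lambda|,\varepsilon).$$
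Together with (4) and (2), this proves (11).

*Step 2: the forcing acts where $\sigma$ is elliptic.* If $\omega_n(z)>0$, then $z$ is within $h_n$ of $A_n$. By (a), there are $i$ and $z'\in K_i$ with
$$|z-z'|\le2h_n,\qquad |g_i(X(z))-a_i|\le3h_n^\beta,\qquad |g_i(X(z'))-a_i|\le3h_n^\beta. \tag{12}$$
Take $n=n_0$ and use $|X^s-X|\le\rho^{1/2}$. This shows that $X^s\in U$ on $\{\omega_{n_0}>0\}$. Lemmas 6 and 4(3) give
$$\widehat X^s=X^s\quad\text{on }D_\tau. \tag{13}$$

*Step 3: the case $\tau=T$.* Now $\widehat X^s=X^s$ on $D$. If $M_i<a_i-\varepsilon$, then (11) at every point of $K_i$ gives $\widehat M_i^s<a_i+s\delta_{ij}$. If $M_i>a_i+\varepsilon$, then (11) at a maximiser gives the opposite strict inequality. The equivalence follows.

*Step 4: the case $\tau<T$.* We show that both sides of the equivalence are false. By (8) and (b),
$$\|\varsigma(X^s)f^s\|_{L^2(D_\tau)}\le CR\rho^{1/2}<1,$$
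so the stopping was caused by $\|w\|_{L^2(D_\tau)}=R$.

Let $t_n$ be the least multiple of $h_n^q$ with $t_n\ge\tau+(2h_n)^q$. Then $t_n\le\tau+(3h_n)^q$. Suppose that $g_i(X)\le a_i+\ell_n$ on $K_i\cap D_{t_n\wedge T}$ for all $i$ and $n$. By (c) and (12), the set $\{\omega_n>0\}\cap D_\tau$ lies within distance $2h_n\le\ell_n^2$ of a union of at most $N\ell_n^{-\eta}$ of the $\ell_n$-cells. Its volume is therefore at most $C\ell_n^{4q-2-\eta}$. Since
$$\alpha-q+\beta\big(2q-1-\tfrac\eta2\big)\ge-4\eta,$$
we obtain
$$\|w\|_{L^2(D_\tau)}\le Ch_{n_0}^{-q}+C\sum_{n=n_0+1}^{n_1}h_n^{-4\eta}\le C\rho^{-32k\eta}=C\rho^{-8/(25k)}<R,$$
a contradiction.

Hence there are $i$, $n$ and $z=(t,x)\in K_i$ with $t\le t_n$ and $g_i(X(z))>a_i+\ell_n$. In particular, $M_i>a_i$. By (11),
$$g_i(X^s(z))>a_i+s\delta_{ij}+10h_n^\beta .$$
By (13), the fields $X^s$ and $\widehat X^s$ agree at $(t\wedge\tau,x)$, which is within $3h_n$ of $z$. Their Hölder bounds give
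$$|\widehat X^s(z)-X^s(z)|\le3\Lambda(3h_n)^\alpha\le6h_n^\beta .$$
Thus $\widehat M_i^s>a_i+s\delta_{ij}$. ∎

### C.4. Conclusion

By (10), Lemma 8 and the Cauchy–Schwarz inequality, for $s\in\Sigma$,
$$\big|F(a+se_j)-\mathbb E[\mathcal E_s\mathbf 1_{\{M\le a\}}]\big|\le C\rho^k+C\sum_i\mathbb P\big(|M_i-a_i|\le\rho^{2k}\big)^{1/2}. \tag{14}$$

*Proof of Theorem 1.* Let $\Delta$ be the forward difference with step $\rho e_j$. A difference of order $k$ annihilates the polynomial of Lemma 7. Hence
$$|\Delta^kF(a)|\le C\rho^{k-1}+C\sum_i\mathbb P\big(|M_i-a_i|\le\rho^{2k}\big)^{1/2},\qquad a\in O.$$
By Fubini's theorem, $\int_{\mathbb R}\mathbb P(|M_i-a_i|\le\rho^{2k})\,da_i=2\rho^{2k}$. Integrating over $O$ and using the Cauchy–Schwarz inequality gives
$$\|\Delta^kF\|_{L^1(O)}\le C_k\rho^{k-1}$$
for every $k\ge2$ and all small $\rho$. The bound is trivial for $k=0,1$.

Let $\zeta\in C_c^\infty(O)$. The discrete Leibniz formula
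$$\Delta^k(\zeta F)(a)=\sum_{l=0}^k\binom kl\,\Delta^lF(a)\,\Delta^{k-l}\zeta(a+l\rho e_j)$$
gives $\|\Delta^k(\zeta F)\|_{L^1(\mathbb R^N)}\le C_k\rho^{k-1}$. Taking Fourier transforms,
$$|e^{\mathrm i\rho\xi_j}-1|^k\,|\widehat{\zeta F}(\xi)|\le C_k\rho^{k-1}.$$
For large $\xi\in\mathbb R^N$, choose $j$ with $|\xi_j|$ maximal and set $\rho=\pi/|\xi_j|$. Then $|\widehat{\zeta F}(\xi)|\le C_k|\xi|^{1-k}$ for every $k$. Thus $F$ agrees almost everywhere on $O$ with a smooth function, and by right-continuity it agrees everywhere on $O$. The density there is $\partial_1\cdots\partial_NF$. ∎

*Proof of Theorem 2.* Theorem 1 applies to each $M_i$ separately, so the right side of (14) is $O(\rho^k)$. Take $k=3$ and $s=\rho$. The second estimate in Lemma 7 gives
$$\frac{F(a+\rho e_j)-F(a)}\rho=-\mathbb E\big[\mathbf 1_{\{M\le a\}}\delta(u_j^\rho)\big]+O(\rho^{1/3}).$$
Let $\rho\downarrow0$. ∎

## References

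1. V. Bally and É. Pardoux, Malliavin calculus for white noise driven parabolic SPDEs, *Potential Anal.* 9 (1998).
2. V. Bally, A. Millet and M. Sanz-Solé, Approximation and support theorem in Hölder norm for parabolic stochastic partial differential equations, *Ann. Probab.* 23 (1995).
3. J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions, *Z. Wahrsch. Verw. Gebiete* 56 (1981).
4. L. Chen, Y. Hu and D. Nualart, Regularity and strict positivity of densities for the nonlinear stochastic heat equation, *Mem. Amer. Math. Soc.* 273 (2021).
5. R. C. Dalang, D. Nualart and F. Pu, Sharp upper bounds on hitting probabilities for the solution to the stochastic heat equation on the line, preprint (2025).
6. R. C. Dalang and F. Pu, On the density of the supremum of the solution to the linear stochastic heat equation, *Stoch. PDE Anal. Comput.* 8 (2020).
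7. G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.
8. A. Debussche and M. Romito, Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise, *Probab. Theory Related Fields* 158 (2014).
9. C. Florit and D. Nualart, A local criterion for smoothness of densities and application to the supremum of the Brownian sheet, *Statist. Probab. Lett.* 22 (1995).
10. N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, *Bernoulli* 16 (2010).
11. E. Gobet and A. Kohatsu-Higa, Computation of Greeks for barrier and lookback options using Malliavin calculus, *Electron. Commun. Probab.* 8 (2003).
12. M. Hayashi and A. Kohatsu-Higa, Smoothness of the distribution of the supremum of a multi-dimensional diffusion process, *Potential Anal.* 38 (2013).
13. G. Karali, A. Stavrianidi, K. Tzirakis and P. Zoubouloglou, On the density of the supremum of nonlinear SPDEs, preprint (2026).
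14. N. Lanjri Zaïdi and D. Nualart, Smoothness of the law of the supremum of the fractional Brownian motion, *Electron. Commun. Probab.* 8 (2003).
15. E. Mirafzali, U. Gupta, P. Wyrod, F. Proske, D. Venturi and R. Marinescu, Malliavin calculus for score-based diffusion models, arXiv:2503.16917 (2025).
16. D. Nualart and J. Vives, Continuité absolue de la loi du maximum d'un processus continu, *C. R. Acad. Sci. Paris Sér. I* 307 (1988).
17. J. B. Walsh, An introduction to stochastic partial differential equations, *Lecture Notes in Math.* 1180, Springer, 1986.
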